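# Optimally Adaptive Integration of Lipschitz Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of samples needed to integrate a black-box Lipschitz curve $f\colon[0,1]\to X$ in a Banach space to within $\epsilon$. For $X=\mathbb R$, Baran, Demaine, and Katz showed that the optimal adaptive bound is $\mathrm{ROPT}^{4/3}+\mathrm{ROPT}\cdot\log(1/\epsilon)$, where ROPT is the cost of the best randomized algorithm tuned to the instance. We ask which property of the real line is responsible for the exponent $4/3$. We give one algorithm that is optimally adaptive up to logarithmic factors in every Banach space, and we determine how its exponent varies. If $p$ is the supremal type of $X$, the exponent lies between $2p/(2p-1)$ and $1+1/p$. The $L_p$ spaces attain the lower value, and every infinite-dimensional space attains the upper value after an arbitrarily small change of norm. On Hilbert space, norms arbitrarily close to the Euclidean one realize every exponent in $[4/3,3/2]$. In dimension $k$ the exponent is always $4/3$, and the worst norm costs an extra factor of $\Theta((k\log k)^{1/3})$. The deterministic bound, in contrast, holds unchanged in every space.

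## 1 Introduction

A black box often returns several numbers at once: the position of a moving point, the values of $k$ integrands, or a whole function of a parameter. We model it as a *curve*, meaning a 1-Lipschitz map $f$ from $[0,1]$ to a Banach space $X$. The task is to approximate $\int_0^1 f$ in norm from few samples.

Let $\sigma_1,\sigma_2,\dots$ denote independent uniform signs. Recall that $X$ has *type* $p\in[1,2]$, with constant $T$, if $\mathbb E\|\sum\sigma_jx_j\|\le T(\sum\|x_j\|^p)^{1/p}$ for all finite sequences $(x_j)$. Every space has type 1. Let $p(X)$ be the supremum of the types of $X$. In the worst case, randomized integration has a rate determined by $p(X)$ alone [8, 11], so passing to an equivalent norm does not affect it.

**The Adaptive Framework.** We use the benchmarks of Baran, Demaine, and Katz [4]. An algorithm is *correct* if its error is at most $\epsilon$ on every curve, with probability at least $2/3$ if it is randomized. Let $\mathrm{DOPT}(f,\epsilon)$ and $\mathrm{ROPT}(f,\epsilon)$ be the infima of the expected number of samples made on $f$ by correct deterministic and randomized algorithms, respectively. These algorithms may be designed with $f$ in mind, so the benchmarks measure the cost of verifying an integral. We measure the further cost of finding it as follows.

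**Definition 1** *The* adaptive exponent *$\alpha(X)$ is the infimum of the $\alpha\ge1$ for which some correct algorithm uses $O(\mathrm{ROPT}^{\alpha}+\mathrm{ROPT}\cdot\log(1/\epsilon))$ samples in expectation on every instance. The constant may depend on $X$ and $\alpha$.*

The main theorem of [4] gives $\alpha(\mathbb R)=4/3$. We ask how $\alpha(X)$ depends on $X$.

**Related Work.** The closest work is [4], which treats scalar functions and asks about higher-dimensional *domains*. We adapt its characterization of ROPT and its variance reduction. Baran and Demaine [3] study nearest and farthest points on Euclidean black-box curves. Later instance-dependent results concern scalar Lipschitz optimization [1, 20] and monotone functions [10]. To our knowledge, the dependence of adaptive integration on the target norm has not been considered.

Daun and Heinrich [8] and Heinrich and Hinrichs [11] show that the worst-case randomized cost of integrating $C^1$ curves has exponent $p/(2p-1)$ in $1/\epsilon$, where $p=p(X)$. Our lower bounds use the same classical device of random signs on disjoint bumps. The bound $\alpha(X)\ge 2p/(2p-1)$ is essentially their construction, expressed in terms of ROPT.

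Our refinement rule is Dörfler's bulk marking [9], and we count marked cells as Stevenson [19] does for finite elements. The finite-dimensional analysis uses Lewis's determinant maximization [14]. An estimate resembling our Proposition 4, with more logarithmic factors, appears in the work of Jambulapati, Lee, Liu, and Sidford on sparsifying sums of norms [12].

**Our Results.** We give a deterministic algorithm that matches the scalar bound of [4] in every Banach space, with an absolute constant (Theorem 1). Its randomized version is optimally adaptive in every space up to a factor $O(\log^2(1/\epsilon))$ (Theorem 3). The exponents are as follows (Theorem 4).

| Target | Adaptive exponent |
|---|---|
| any space, with $p=p(X)$ | between $2p/(2p-1)$ and $1+1/p$ |
| finite-dimensional, Hilbert, or $L_p[0,1]$ with $2\le p<\infty$ | $4/3$ |
| $L_p[0,1]$ with $1\le p\le2$ | $2p/(2p-1)$ |
| any infinite-dimensional space, after a suitable arbitrarily small renorming | $1+1/p(X)$ |
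| arbitrarily small renormings of $\ell_2$ | exactly the values in $[4/3,3/2]$ |

So the adaptive exponent detects geometry that worst-case rates do not. For an explicit example, give $\ell_2$ Bynum's norm [6]
$$\|x\|_{(q)}=(|x^+|^q+|x^-|^q)^{1/q},\qquad 1\le q<\infty,$$
where $|\cdot|$ is the Euclidean norm and $x^\pm$ are the positive and negative parts of $x$. The exponent is $4/3$ for $q=2$ and $3/2$ for every other $q$.

In any $k$-dimensional space, $k\ge2$, our algorithm uses
$$O\big((k\log k)^{1/3}\,\mathrm{ROPT}^{4/3}+\mathrm{ROPT}\cdot\log(1/\epsilon)\big)$$
samples (Theorem 2). The factor $(k\log k)^{1/3}$ is necessary in $\ell_\infty^k$, that is, for integrating $k$ scalar functions from shared samples (Theorem 5).

The property behind $4/3$ is a concavity. The uncertainty left between two samples is a function of the slope of their chord. This function is concave on the real line, but a unit ball with a large simplex among its faces makes it far from concave.

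## 2 Problem Basics

Let $X$ be a nonzero real Banach space with closed unit ball $B$.

Problem CURVE-INTEGRATION:

| | |
|---|---|
| **Given:** | a curve $f\colon[0,1]\to X$ and $0<\epsilon\le1/2$ |
| **Compute:** | $z\in X$ such that $\lVert z-\int_0^1f\rVert\le\epsilon$ |

The algorithm knows the norm, and a sample returns the vector $f(t)$. We count only samples and make no claim about running time.

A *cell* is a closed subinterval of $[0,1]$ of positive length. For a cell $I=[a,b]$, let $v_I=(f(b)-f(a))/|I|\in B$ be its slope, and let $c_I$ be the affine function that agrees with $f$ at $a$ and $b$.

**Definition 2** *For $v\in B$, let*
$$M(v)=\{u: v+u\in B,\ v-u\in B\},\qquad \rho(v)=\sup_{u\in M(v)}\|u\|.$$
*The* looseness body *and the* area looseness *of a cell are*
$$K(I)=|I|^2M(v_I),\qquad AL(I)=|I|^2\rho(v_I).$$

The set $M(v)$ is the Macbeath region [16] at $v$, translated to the origin. It is closed, convex, symmetric, and contained in $B$. For $X=\mathbb R$ we have $\rho(v)=1-|v|$, and $AL$ is within a factor of two of the area looseness of [4].

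**Proposition 1**

*(1) If $v=\sum\lambda_jv_j$ is a convex combination in $B$, then $\sum\lambda_jM(v_j)\subseteq M(v)$.*

*(2) If $J_1,\dots,J_s$ are nonoverlapping subcells of $I$ of length at most $\theta|I|$, then $\sum K(J_j)\subseteq\theta K(I)$.*

*(3) For $t\in I$, we have $|I|\,(f(t)-c_I(t))\in K(I)$. Hence $\int_I(f-c_I)\in K(I)$.*

*(4) For each $x\in K(I)$, there is a 1-Lipschitz map on $I$ with the same endpoint values as $f$ and with integral $\int_Ic_I+x/4$.*

**Proof:** (1) This follows from the convexity of $B$.

(2) Complete the $J_j$ to a partition of $I$. Then $v_I$ is the convex combination of the slopes with weights $\lambda_j=|J_j|/|I|$. For the given cells, $K(J_j)\subseteq\theta|I|^2\lambda_jM(v_{J_j})$. Apply (1), using the vector $0$ for the added cells.

(3) Let $t=a+\lambda|I|$ with $0<\lambda<1$, and let $u=(f(t)-c_I(t))/|I|$. The slopes on the two sides of $t$ are $v_I+u/\lambda$ and $v_I-u/(1-\lambda)$. They lie in $B$, as does $v_I$, so $v_I\pm u\in B$. Averaging over $t$ gives the second claim.

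(4) Write $x=|I|^2u$. Use slope $v_I+u$ on the first half of $I$ and slope $v_I-u$ on the second. □

We call the map in (4) the *tent* $x$ on $I$.

## 3 Proof Sets

A *family* is a finite set of nonoverlapping cells, and a *partition* is a family that covers $[0,1]$. A *selection* for a family $\mathcal Q$ is a choice of $x_I\in K(I)$ for each $I\in\mathcal Q$. Taking suprema over selections, define
$$\beta(\mathcal Q)=\sup\Big\|\sum_{I\in\mathcal Q}x_I\Big\|,\qquad \gamma(\mathcal Q)=\sup\ \mathbb E\Big\|\sum_{I\in\mathcal Q}\sigma_Ix_I\Big\|.$$
Both are determined by the values of $f$ at the endpoints of the cells, and $\gamma\le\beta\le\sum AL(I)\le1$. By Proposition 1 (3), the trapezoid rule on a partition $\mathcal P$ has error at most $\beta(\mathcal P)$.

**Proposition 2** *Let $\mu$ be $\beta$ or $\gamma$. Then $\mu$ is monotone under inclusion of families and subadditive under unions. If each cell of $\mathcal Q'$ lies in a cell of $\mathcal Q$ and is at most $\theta$ times as long, then $\mu(\mathcal Q')\le\theta\mu(\mathcal Q)$.*

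**Proof:** Monotonicity holds because $0\in K(I)$, and subadditivity is the triangle inequality. For the last claim, fix a selection for $\mathcal Q'$. For any signs, $y_I=\sum_{J\subseteq I}\sigma_Jx_J$ lies in $\theta K(I)$ by Proposition 1 (2). This settles the case of $\beta$. For $\gamma$, note that multiplying each $y_I$ by a new independent sign does not change the distribution of $\sum y_I$, and condition on the old signs. □

Let $N_\mu(\lambda)$ be the smallest size of a partition with $\mu\le\lambda$. Let $N(\lambda)$ be the smallest size of a partition whose cells all have $AL\le\lambda$. Dividing cells into equal parts shows that each of these functions $N_*$ satisfies
$$N_*(\lambda/m)\le mN_*(\lambda)\quad(m=1,2,\dots),\qquad N_*(\lambda)\le\lceil1/\lambda\rceil.\tag{1}$$

The next lemma extends the scalar arguments of [4].

**Lemma 1** *With absolute constants, $\mathrm{DOPT}(f,\epsilon)=\Theta(N_\beta(\epsilon))$ and $\mathrm{ROPT}(f,\epsilon)=\Theta(N(\epsilon))$.*

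**Proof:** Comparing two distant translates of $f$ shows that $\mathrm{DOPT}\ge1$ and $\mathrm{ROPT}\ge1/3$.

The samples that a correct deterministic algorithm makes on $f$ define a partition. The algorithm cannot distinguish the curve with tents $x_I$ on these cells from the curve with tents $-x_I$. Hence $\frac12\|\sum x_I\|\le2\epsilon$ for every selection, and $N_\beta(4\epsilon)\le\mathrm{DOPT}+1$. Conversely, an algorithm tuned to $f$ samples the endpoints of a partition witnessing $N_\beta(\epsilon)$ and applies the trapezoid rule. If some value differs from that of $f$, it falls back on a fine uniform grid. With (1), this proves the first claim.

Now take a partition witnessing $N(4\epsilon)$ and merge its cells in adjacent pairs. By minimality, this gives $\lfloor N(4\epsilon)/2\rfloor$ nonoverlapping cells with $AL>4\epsilon$. Each carries two tents whose integrals are more than $2\epsilon$ apart. If an algorithm run on $f$ avoided the interior of such a cell with probability more than $2/3$, it would fail on one of the two modified curves with probability more than $1/3$. So $\mathrm{ROPT}\ge\lfloor N(4\epsilon)/2\rfloor/3$.

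Conversely, take a partition witnessing $N(\epsilon/4)$. On input $g$, sample its endpoints and one uniform point in each cell. Output $\int f$ if all values agree with $f$, and otherwise use a fine grid. Suppose that $g=f$ at the endpoints, and let $p_I$ be the fraction of $I$ on which $g\ne f$. Proposition 1 (3) gives $\|\int(g-f)\|\le\frac\epsilon2\sum p_I$. If the left side exceeds $\epsilon$, all tests pass with probability $\prod(1-p_I)\le e^{-2}<1/3$. So $\mathrm{ROPT}\le2N(\epsilon/4)+1$, and (1) finishes the proof. □

## 4 Deterministic Algorithm and Analysis

The algorithm of [4] bisects the cell of largest area looseness. For curves, errors in different cells may point in unrelated directions, so we choose the cells to bisect jointly.

**Procedure** REFINE$(\mu,\lambda)$

**1.** Sample $f(0)$ and $f(1)$, and set $\mathcal P=\{[0,1]\}$.
**2.** While $\mu(\mathcal P)>\lambda$, perform the following *round*:
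  **3.** Find a smallest $\mathcal F\subseteq\mathcal P$ with $\mu(\mathcal P\setminus\mathcal F)\le\mu(\mathcal P)/4$.
  **4.** Sample the midpoint of each cell of $\mathcal F$, and replace the cell by its halves.
**5.** Return $\mathcal P$.

**Lemma 2** *For each $j\ge0$, at most three rounds begin with $2^j\lambda<\mu(\mathcal P)\le2^{j+1}\lambda$. Together they use at most $12N_\mu(2^j\lambda)$ samples.*

**Proof:** Suppose a round begins with $\mu(\mathcal P)=u$. By Proposition 2 it ends with $\mu\le u/4+u/2$. Since $(3/4)^3<1/2$, the first claim follows.

Let $\mathcal P^*$ witness $N_\mu(u/4)$. Remove from $\mathcal P$ the cells that contain an endpoint of $\mathcal P^*$ in their interior. Fewer than $|\mathcal P^*|$ cells are removed. Each remaining cell lies in a cell of $\mathcal P^*$, so the remaining family has $\mu\le u/4$. Thus $|\mathcal F|\le N_\mu(u/4)\le4N_\mu(2^j\lambda)$. □

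Algorithm CURVE-INTEGRATE runs REFINE$(\beta,\epsilon)$ and applies the trapezoid rule to the resulting partition.

**Theorem 1** *In every Banach space,* CURVE-INTEGRATE *is correct and uses $O(\mathrm{DOPT}\cdot\log(2+\epsilon^{-1}/\mathrm{DOPT}))$ samples, with an absolute constant.*

**Proof:** The error is at most $\beta\le\epsilon$. By Lemma 2, the cost is at most $2+12\sum_{2^j\epsilon\le1}N_\beta(2^j\epsilon)$. Each term is $O(\mathrm{DOPT})$ by Lemma 1, and at most $2^{1-j}/\epsilon$ by (1). Use the first bound while $2^{-j}/\epsilon>\mathrm{DOPT}$ and the second afterwards. □

The logarithm is needed whenever $B$ has an extreme point $e$. The hard functions $h$ of [4, Theorem 2 and Lemma 4] are piecewise linear with slopes $\pm1$. Since $M(\pm e)=\{0\}$, the curve $h(t)e$ has DOPT at most its number of pieces plus one. A norming functional of $e$ turns an algorithm for these curves into a scalar algorithm. So both of those logarithmic lower bounds, deterministic and randomized, hold in $X$.

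## 5 Algorithm CURVE-MC-INTEGRATE

The randomized algorithm refines with respect to $\gamma$ and then uses the chords as control variates.

**Algorithm** CURVE-MC-INTEGRATE

**1.** Let $\mathcal P$ be the result of REFINE$(\gamma,\epsilon/6)$.
**2.** For each $I\in\mathcal P$, sample an independent uniform $t_I\in I$ and set $Y_I=|I|\,(f(t_I)-c_I(t_I))$.
**3.** Output $\sum_I(\int_Ic_I+Y_I)$.

The error is $\sum(Y_I-\mathbb EY_I)$. Since $Y_I\in K(I)$, symmetrization gives
$$\mathbb E\Big\|\sum(Y_I-\mathbb EY_I)\Big\|\le2\,\mathbb E\Big\|\sum\sigma_IY_I\Big\|\le2\gamma(\mathcal P)\le\epsilon/3.$$
By Markov's inequality, the algorithm is correct. Step 2 at most doubles the cost, so by Lemma 2 and (1) the number of samples is
$$O\Big(\sum_{0\le j\le\log_2(6/\epsilon)}N_\gamma(2^j\epsilon)\Big).\tag{2}$$

## 6 Performance Analysis

**Definition 3** *Let $r\ge1$. A function $\psi\ge0$ on a convex set is* $(r,C)$-concave *if every finite convex combination $v=\sum\lambda_jv_j$ satisfies*
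$$\Big(\sum_j(\lambda_j\psi(v_j))^r\Big)^{1/r}\le C\psi(v).$$

A nonnegative concave function is $(r,1)$-concave for every $r\ge1$. The property is preserved by sums. Up to the value of $C$, it is also preserved by passing to a function that is equivalent within constant factors.

**Theorem 2** *Let $n=\mathrm{ROPT}(f,\epsilon)$. Algorithm* CURVE-MC-INTEGRATE *uses $O(n\log(1/\epsilon))$ samples plus:*

*(1) $O(n^{1+1/p})$, if $X$ has type $p$;*

*(2) $O(n^{1+1/(p\kappa)})$ with $\kappa=1+1/r-1/p$, if $X$ has type $p$ and $\rho$ is $(r,C)$-concave;*

*(3) $O((k\log k)^{1/3}n^{4/3})$, if $X$ has dimension $k\ge2$.*

*The constants depend only on the type constant and on $r$ and $C$. In (3) they are absolute.*

The proof uses two propositions. The first converts concavity into efficient subdivision. The second supplies a concave substitute for $\rho$ in finite dimensions.

**Proposition 3** *Let $\psi\colon B\to[0,1]$ be $(r,C)$-concave, and set $A(J)=|J|^2\psi(v_J)$. For each integer $m\ge1$, any cell $I$ can be divided into at most $2m$ cells with $A(J)\le C\,A(I)\,m^{-1-1/r}$.*

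**Proof:** Let $a$ denote this bound. We may assume that $a>0$. Since $A(J)\le|J|^2$, there is a subdivision with all $A(J)\le a$; take a smallest one. If it has at least $2m$ cells, merging adjacent pairs gives nonoverlapping cells $J_1,\dots,J_m$ with $A(J_j)>a$. Put $\lambda_j=|J_j|/|I|$ and $s=r/(r+1)$. By Hölder's inequality,
$$ma^s<\sum_jA(J_j)^s\le|I|^{2s}\Big(\sum_j\lambda_j\Big)^s\Big(\sum_j(\lambda_j\psi(v_{J_j}))^r\Big)^{1/(r+1)}\le(C\,A(I))^s=ma^s,$$
a contradiction. □

**Proposition 4** *Let $\dim X=k$ and $\tau=\sqrt{2\ln(4k)}$. There are a Euclidean norm $|\cdot|$ on $X$ and a random functional $\varphi$ of dual norm at most 1 such that:*

*(1) $|x|\le2k\tau\,\mathbb E|\varphi(x)|$ for all $x$.*

*(2) If $|x_j|\le d$ for all $j$, and $\|\sum\pm x_j\|\le W$ for all signs, then $\mathbb E\|\sum\sigma_jx_j\|\le3\sqrt{\tau dW}$.*

The proof is in Appendix A.

**Proof of Theorem 2:** By Lemma 1, we may take $n=N(\epsilon)$. Let $\mathcal P_0$ be a partition witnessing this value. In each case we find $H\ge1$ and $\kappa\in(0,2]$ such that, for every integer $m\ge1$,
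$$\text{some partition into at most }3nm\text{ cells has }\gamma\le\epsilon(H/m)^\kappa.\tag{3}$$
Taking $m=\lceil H2^{-j/\kappa}\rceil$ then gives $N_\gamma(2^j\epsilon)\le3n(1+H2^{-j/\kappa})$. So (2) is $O(nH+n\log(1/\epsilon))$.

(1) We have $\gamma(\mathcal P_0)\le Tn^{1/p}\epsilon$. Divide each cell into $m$ equal parts. By Proposition 2, (3) holds with $\kappa=1$ and $H=Tn^{1/p}$.

(2) Apply Proposition 3 with $\psi=\rho$ to each cell of $\mathcal P_0$. The resulting partition has $\gamma\le T(2nm)^{1/p}\,C\epsilon\,m^{-1-1/r}$. So (3) holds with the stated $\kappa$ and $H=O(n^{1/(p\kappa)})$.

(3) Define $\psi(v)=\mathbb E\sup_{u\in M(v)}\varphi(u)$. Then $0\le\psi\le\rho$, and $\psi$ is concave by Proposition 1 (1). Since $M(v)$ is symmetric, Proposition 4 (1) gives $|u|\le2k\tau\psi(v)$ for $u\in M(v)$.

Apply Proposition 3, with $r=C=1$, to each cell of $\mathcal P_0$. Overlay the result with the division of that cell into $m$ equal parts. This gives at most $3nm$ cells. By the first subdivision and Proposition 1 (2), every vector in their looseness bodies has Euclidean length at most $2k\tau\epsilon/m^2$. By the second subdivision, $\beta\le n\epsilon/m$. Proposition 4 (2) now gives
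$$\gamma\le3\tau\sqrt{2kn}\;\epsilon\,m^{-3/2}.$$
So (3) holds with $\kappa=3/2$ and $H=(18\tau^2kn)^{1/3}$. □

**Corollary 1** *If $X$ is a Hilbert space or $L_p[0,1]$ with $2\le p<\infty$, the algorithm uses $O(n^{4/3}+n\log(1/\epsilon))$ samples. For $L_p[0,1]$ with $1<p\le2$, it uses $O(n^{2p/(2p-1)}+n\log(1/\epsilon))$ samples.*

**Proof:** Hilbert spaces have type 2, and $L_p$ has type $\min(p,2)$. By Theorem 2 (2) with $r=1$, it suffices to show that $\rho$ is equivalent to a concave function.

In a Hilbert space of dimension at least two, $\rho(v)=(1-\|v\|^2)^{1/2}$. On the line, $\rho(v)=1-|v|$.

For $p\ge2$, Clarkson's inequality [7] states that $\|v\|^p+\|u\|^p\le\frac12(\|v+u\|^p+\|v-u\|^p)$. Hence $\rho(v)\le(1-\|v\|^p)^{1/p}$. Taking $u$ supported on sets of measure tending to zero shows that equality holds.

For $1<p\le2$, we have $\|v\|^2+(p-1)\|u\|^2\le\frac12(\|v+u\|^2+\|v-u\|^2)$ by [2]. Hence $\rho(v)^2\le(1-\|v\|^2)/(p-1)$. For the reverse bound, let $v\ne0$ and take $u=t\chi v$, where the $\pm1$-valued function $\chi$ splits the mass of $|v|^p$ evenly. Then
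$$\|v\pm u\|^p=\|v\|^p\,\frac{|1+t|^p+|1-t|^p}2\le(\|v\|^2+\|u\|^2)^{p/2}.$$
So $\rho(v)^2\ge1-\|v\|^2$, which also holds for $v=0$. □

## 7 Randomized Lower Bounds

Given $f$, a family $\mathcal Q$, and a selection $(x_I)$, let $f_\sigma$ be the curve obtained from $f$ by placing the tent $\sigma_Ix_I$ on each $I\in\mathcal Q$.

**Lemma 3** *Suppose that $\mathbb E\|\sum_{I\in\mathcal S}\sigma_Ix_I\|\ge80\epsilon$ for every $\mathcal S\subseteq\mathcal Q$ that omits at most $q$ cells. Then every correct algorithm uses at least $q/6$ samples in expectation on some $f_\sigma$.*

**Proof:** Choose $\sigma$ uniformly, and reveal $\sigma_I$ to the algorithm when it samples the interior of $I$. Condition on its random choices and on a completed run with at most $q$ samples. The signs on the untouched cells $\mathcal S$ are still uniform. The output is correct exactly when $\|Y-a\|\le\epsilon$, where $a$ is now fixed and $Y=\frac14\sum_{I\in\mathcal S}\sigma_Ix_I$. By hypothesis, $\mathbb E\|Y\|\ge20\epsilon$.

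Suppose that this event has probability more than $1/2$. By symmetry, so does the event $\|Y+a\|\le\epsilon$. The two events intersect, so $\|a\|\le\epsilon$, and success implies $\|Y\|\le2\epsilon$. For Rademacher sums in any normed space, $\mathbb E\|Y\|^2\le2(\mathbb E\|Y\|)^2$ [13]. The Paley–Zygmund inequality therefore gives $\Pr[\|Y\|\le2\epsilon]\le1-0.9^2/2<0.6$.

In either case, a run with at most $q$ samples succeeds with conditional probability at most $0.6$. To succeed with probability $2/3$, the algorithm must make more than $q$ samples with probability at least $1/6$. □

We first show that CURVE-MC-INTEGRATE is nearly optimal whatever the space. Fix $(f,\epsilon)$ and a partition $\mathcal P_0$ witnessing $N(\epsilon)$. Let $\mathcal C$ be the set of curves that agree with $f$ at the endpoints of $\mathcal P_0$. By Lemma 1, every $g\in\mathcal C$ has $\mathrm{ROPT}(g,\epsilon)=O(\mathrm{ROPT}(f,\epsilon))$. Let LOPT be the infimum, over correct algorithms, of the worst expected cost on $\mathcal C$.

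**Theorem 3** *In every Banach space,* CURVE-MC-INTEGRATE *uses $O(\mathrm{LOPT}\cdot\log^2(1/\epsilon))$ samples on $(f,\epsilon)$, with an absolute constant.*

**Proof:** By (1) and (2), each partition $\mathcal P$ that arises in the algorithm has at most $Q=O(1/\epsilon)$ cells. Put $h=\lceil\log_2Q\rceil+2$ and $\Lambda=80h$. We claim that deleting $O(\mathrm{LOPT})$ cells from $\mathcal P$ leaves a family with $\gamma\le\Lambda\epsilon$.

First delete the cells that contain an endpoint of $\mathcal P_0$ in their interior. There are $O(\mathrm{ROPT})=O(\mathrm{LOPT})$ of them. Suppose that the remaining family has $\gamma>\Lambda\epsilon$. For $1\le i\le h$, let $s_i$ be the smallest size of a subfamily with $\gamma>80i\epsilon$. Since $1\le s_1\le\dots\le s_h\le Q$, some $i<h$ has $s_{i+1}\le2s_i$.

Choose a subfamily $\mathcal G$ of size $s_{i+1}$, together with a selection whose signed sum has expected norm above $80(i+1)\epsilon$. Any set of fewer than $|\mathcal G|/2$ of its cells has $\gamma\le80i\epsilon$. So the expected norm stays above $80\epsilon$ when such a set is omitted. Delete $\mathcal G$, and repeat until $\gamma\le\Lambda\epsilon$.

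Let $\mathcal Q$ be the union of the groups $\mathcal G$, with their selections, and suppose it is nonempty. Omitting at most $|\mathcal Q|/3$ cells omits less than half of some group. Adding independent signed terms cannot decrease an expected norm. So Lemma 3 applies with $q=|\mathcal Q|/3$. All the curves $f_\sigma$ lie in $\mathcal C$, so $|\mathcal Q|\le18\,\mathrm{LOPT}$. This proves the claim.

By the claim, each round that begins with $\gamma(\mathcal P)\ge4\Lambda\epsilon$ uses $O(\mathrm{LOPT})$ samples. There are $O(\log(1/\epsilon))$ such rounds, and the partition they produce shows that $N_\gamma(4\Lambda\epsilon)=O(\mathrm{LOPT}\cdot\log(1/\epsilon))$. By Lemma 2 and (1), the remaining rounds use
$$O\Big(\sum_{2^j\le24\Lambda}\lceil24\Lambda2^{-j}\rceil\Big)\cdot N_\gamma(4\Lambda\epsilon)=O(\Lambda)\cdot N_\gamma(4\Lambda\epsilon)$$
samples. Since $\Lambda=O(\log(1/\epsilon))$, the theorem follows. □

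All of our explicit lower bounds come from one construction.

**Lemma 4** *For $1\le i\le n$ and $1\le j\le m$, let $v_{ij}\in B$ and $u_{ij}\in M(v_{ij})$. Let $0<\delta\le n^2/2$, and suppose that:*

*(a) each mean $\bar v_i=\frac1m\sum_jv_{ij}$ has $\rho(\bar v_i)\le\delta$;*

*(b) $\mathbb E\|\sum_{(i,j)\in S}\sigma_{ij}u_{ij}\|\ge80m^2\delta$ for every set $S$ containing at least three quarters of the pairs.*

*Then, for $\epsilon=\delta/n^2$, there is a set of curves with $\mathrm{ROPT}=O(n)$ such that every correct algorithm uses $\Omega(nm)$ samples in expectation on one of them.*

**Proof:** Divide $[0,1]$ into $n$ equal blocks, and each block into $m$ equal cells. Give $f$ slope $v_{ij}$ on cell $j$ of block $i$, and select $x_{ij}=u_{ij}/(nm)^2$. For every $f_\sigma$, block $i$ has slope $\bar v_i$ and hence $AL\le\epsilon$. So $\mathrm{ROPT}=O(n)$ by Lemma 1. Apply Lemma 3 with $q=nm/4$. □

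In our applications, $\delta\ge n^{-O(1)}$, so the logarithmic term in Definition 1 is $O(n\log n)$. Satisfying (a) and (b) with $m=\Theta(n^a)$, for some $a>0$ and all large $n$, therefore proves that $\alpha(X)\ge1+a$. Below, $c$ denotes a small positive constant independent of $n$.

We use the Maurey–Pisier theorem [17] in the following form. If $X$ is infinite-dimensional and $p=p(X)$, then for each $s$ there are $e_1,\dots,e_s\in X$ such that
$$\tfrac12\|a\|_p\le\Big\|\sum a_je_j\Big\|\le\|a\|_p\qquad\text{for all }a\in\mathbb R^s.\tag{4}$$

**Lemma 5** *With $p=p(X)$, we have $\alpha(X)\ge2p/(2p-1)$.*

**Proof:** Take $v_{ij}=0$ and $\delta=1$. If $X$ is infinite-dimensional, let the $u_{ij}$ be $nm$ vectors satisfying (4). Otherwise $p=2$; let them all be the same unit vector and use Khintchine's inequality. In both cases the expectation in (b) is $\Omega((nm)^{1/p})$. So $m=\lfloor cn^{1/(2p-1)}\rfloor$ is admissible. □

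The next construction is where concavity fails. The edge midpoints of a simplex have large Macbeath regions, while its centroid has a small one.

**Lemma 6** *Let $X$ be infinite-dimensional, $p=p(X)$, and $0<\eta\le1/2$. There is a norm on $X$ whose unit ball $B'$ satisfies $(1-\eta)B\subseteq B'\subseteq(1+\eta)B$ and whose adaptive exponent is at least $1+1/p$.*

**Proof:** Let $e_0$ be a unit vector with norming functional $e_0^*$. Subspaces of finite codimension have the same value of $p(X)$. Apply (4) successively in the finite-codimensional subspaces given by Mazur's construction of basic sequences [15, Section 1.a]. This gives a basic sequence $(e_l)_{l\ge1}$ in $\ker e_0^*$, with $\|e_l\|\le1$, that contains arbitrarily long blocks satisfying (4). Put
$$F=e_0+\eta\,\overline{\mathrm{conv}}\{e_l:l\ge1\},\qquad B'=\overline{\mathrm{conv}}\big((1-\eta)B\cup F\cup-F\big).$$
The stated inclusions hold. The functional $e_0^*$ equals 1 on $F$ and is at most $1-\eta$ on the other two sets. Hence $F$ is exactly the face of $B'$ on which $e_0^*=1$.

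Take $2nm$ vectors from one block, and label them $e_{ij}$ and $e'_{ij}$. Set
$$v_{ij}=e_0+\tfrac\eta2(e_{ij}+e'_{ij}),\qquad u_{ij}=\tfrac\eta2(e_{ij}-e'_{ij}).$$
Then $v_{ij}\pm u_{ij}\in F$.

If $\bar v_i\pm u\in B'$, then both points lie in the face $F$. Points of $F-e_0$ have nonnegative coordinates in the basic sequence. So $u$ is supported on the $2m$ vectors that occur in $\bar v_i$, with coordinates at most $\eta/(2m)$ in absolute value. By (4), condition (a) holds in the new norm with $\delta=2\eta(2m)^{1/p-1}$. The expectation in (b) is $\Omega(\eta(nm)^{1/p})$. So $m=\lfloor cn^{1/p}\rfloor$ is admissible. □

**Lemma 7** *For $1\le q<\infty$ and $q\ne2$, the norm $\|\cdot\|_{(q)}$ on $\ell_2$ has adaptive exponent at least $3/2$.*

**Proof:** This norm is within a factor $\sqrt2$ of the Euclidean norm. Let $e_0$ and the $e_{ij}$ be distinct coordinate vectors. For a small $t>0$, put $u_{ij}=te_{ij}$ and
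$$v_{ij}=\begin{cases}(1-s)^{1/2}e_0+te_{ij},\quad s=(2t)^2,&\text{if }q<2,\\ (1-s)^{1/q}e_0-te_{ij},\quad s=(2t)^q,&\text{if }q>2.\end{cases}$$
In both cases $v_{ij}\pm u_{ij}\in B$. Away from coordinate 0, the mean $\bar v_i$ equals $y$ or $-y$, where $y\ge0$ and $|y|=t/\sqrt m$.

Let $u=u_0e_0+u'\in M(\bar v_i)$, with $u'\perp e_0$. Then $|u_0|\le s$, so coordinate 0 of $\bar v_i\pm u$ is at least $1-2s$. Away from coordinate 0, let $w_\pm$ be the negative part of $\bar v_i\pm u$ if $q<2$, and its positive part if $q>2$. Membership in $B$ gives $|w_\pm|^q\le4s$ in the first case and $|w_\pm|^2\le4s$ in the second.

Thus $|u_0|$ and $|w_\pm|$ are $O(t^{1+a})$, where $a=\max(2/q,q/2)-1>0$. Each coordinate of $u'$ is bounded in absolute value by the corresponding coordinate of $y+w_++w_-$. Choosing $t=m^{-1/(2a)}$ gives (a) with $\delta=\Theta(t/\sqrt m)$. The expectation in (b) is $\Omega(t\sqrt{nm})$. So $m=\lfloor c\sqrt n\rfloor$ is admissible. □

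The intermediate exponents require a ball on which the failure of concavity is controlled at every point. We construct one in Appendix B.

**Lemma 8** *For every $b\in(0,1)$ and $\eta\in(0,1)$, there is a norm on $\ell_2$, within a factor $1+3\eta$ of the Euclidean norm, for which $\rho$ is $(2/(2-b),C)$-concave for some $C$ and the adaptive exponent is at least $1+1/(3-b)$.*

**Theorem 4**

*(1) Every Banach space satisfies $2p/(2p-1)\le\alpha(X)\le1+1/p$, where $p=p(X)$. In particular, $\alpha(X)<2$ if and only if $X$ has some type greater than 1.*

*(2) The lower value is attained by all finite-dimensional spaces, all Hilbert spaces, and $L_p[0,1]$ for $1\le p\le\infty$.*

*(3) Every infinite-dimensional space has equivalent norms, arbitrarily close to the given one, that attain the upper value. Bynum's norms with $q\ne2$ have exponent $3/2$.*

*(4) For every $\eta>0$, the exponents of the norms on $\ell_2$ within a factor $1+\eta$ of the Euclidean norm form exactly the interval $[4/3,3/2]$.*

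**Proof:** Part (1) combines Theorem 2 (1) and Lemma 5. Part (2) follows from Theorem 2 (3) and Corollary 1; for $L_1$ and $L_\infty$ we have $p(X)=1$, and the bounds in (1) coincide. Part (3) follows from (1) and Lemmas 6 and 7.

For (4), part (1) gives one inclusion, and (2) and (3) give the endpoints. For the norm of Lemma 8, Theorem 2 (2) applies with $p=2$ and $\kappa=(3-b)/2$. So its exponent is exactly $1+1/(3-b)$, which ranges over $(4/3,3/2)$. □

Finally, the dependence on the dimension in Theorem 2 (3) cannot be improved.

**Theorem 5** *There is an absolute constant $C_0$ such that the following holds for all $k\ge2$ and $n\ge C_0k^2$. With $\epsilon=1/(kn^2)$, there is a set of curves in $\ell_\infty^k$ with $\mathrm{ROPT}=O(n)$ such that every correct algorithm uses $\Omega((k\log k)^{1/3}n^{4/3})$ samples in expectation on one of them.*

**Proof:** Let $m=kL$, and let $\mathbf 1$ be the all-ones vector. For each $i$ and each coordinate $l$, give $L$ of the indices $j$ the values $v_{ij}=\mathbf 1-e_l$ and $u_{ij}=e_l$. Then $\bar v_i=(1-1/k)\mathbf 1$, so (a) holds with $\delta=1/k$.

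For a set $S$ as in (b), at least half of the coordinates retain at least $nL/2\ge k$ independent signs each. By the standard lower bound on binomial tails, the largest absolute value of these independent sums has expectation $\Omega(\sqrt{nL\log k})$. Condition (b) requires this to be at least $80kL^2$. So we may take $L=\lfloor c(n\log k/k^2)^{1/3}\rfloor$, which is positive if $C_0$ is large enough. Lemma 4 gives the bound $\Omega(nkL)$. □

## 8 Conclusion

The deterministic theory of adaptive Lipschitz integration extends to every target space. The randomized exponent depends both on the type of the space and on the fine shape of its unit ball. Type confines it to an interval, and for Hilbert space every point of that interval occurs.

We have not shown that every intermediate exponent occurs when $1<p(X)<2$. We also do not know whether the factor $\log^2(1/\epsilon)$ in Theorem 3 can be reduced, or whether the marking step can be carried out efficiently for a general norm.

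## Appendix

### A. Proof of Proposition 4

Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^k$. Among linear maps $U\colon\mathbb R^k\to X$ with $\mathbb E\|U\Gamma\|\le1$, choose one that maximizes $|\det U|$, and use it to identify $X$ with $\mathbb R^k$. Then $\mathbb E\|\Gamma\|=1$, and every matrix $V$ satisfies $\mathbb E\|V\Gamma\|\ge|\det V|^{1/k}$.

The norm is differentiable at $\Gamma$ almost surely [18]. Let $\varphi$ be its gradient there, which has dual norm 1. Take $V=\mathrm{Id}+tS$ in the last inequality, which is an equality at $t=0$. Differentiating at $t=0$, by dominated convergence, gives
$$\mathbb E\,\varphi(S\Gamma)=\operatorname{tr}S/k\qquad\text{for every matrix }S.\tag{5}$$

We need two elementary estimates. If $|x|=1$, conditioning on $\langle x,\Gamma\rangle$ gives $\|x\|\,\mathbb E|\langle x,\Gamma\rangle|\le\mathbb E\|\Gamma\|=1$. Hence $\|x\|\le2|x|$ for all $x$. Also, a standard normal variable $g$ satisfies
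$$\mathbb E(|g|-\tau)_+\le\int_\tau^\infty e^{-s^2/2}\,ds\le\frac1{4k}.$$

(1) Let $|x|=1$ and take $S=xx^{\mathsf T}$ in (5). Since $|\varphi(x)|\le\|x\|\le2$,
$$\frac1k=\mathbb E\big[\varphi(x)\langle x,\Gamma\rangle\big]\le\tau\,\mathbb E|\varphi(x)|+\frac1{2k}.$$
This proves (1).

(2) We may assume that $dW>0$. The hypothesis implies $\sum|\varphi(x_j)|\le W$. So by (1), $\sum\|x_j\|\le2\sum|x_j|\le4k\tau W$.

Let $S=\sum x_jx_j^{\mathsf T}$, so that $S\Gamma=\sum\langle x_j,\Gamma\rangle x_j$. Clip each coefficient to $[-\tau d,\tau d]$. The clipped sum has norm at most $\tau dW$, and each excess has expected absolute value at most $d/(4k)$. Hence
$$\mathbb E\|S\Gamma\|\le\tau dW+\frac d{4k}\sum\|x_j\|\le2\tau dW.$$

For independent standard normal $g_j$, the vector $\sum g_jx_j$ has covariance $S$. For every $t>0$ we have $S\preceq\frac12(t^2S^2+t^{-2}\mathrm{Id})$. The right side is the covariance of $(tS\Gamma+t^{-1}\Gamma')/\sqrt2$, where $\Gamma'$ is an independent copy of $\Gamma$. Enlarging the covariance of a centered Gaussian vector cannot decrease its expected norm [5]. Therefore
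$$\mathbb E\Big\|\sum g_jx_j\Big\|\le\inf_{t>0}\frac{2t\tau dW+t^{-1}}{\sqrt2}=2\sqrt{\tau dW}.$$
Finally, Jensen's inequality gives $\mathbb E\|\sum\sigma_jx_j\|\le\sqrt{\pi/2}\;\mathbb E\|\sum g_jx_j\|$, which proves (2). □

### B. Proof of Lemma 8

For a closed convex set $D$ in Hilbert space and $w\in D$, write $M_D(w)=\{u:w\pm u\in D\}$. Let $\rho_D(w)$ be the Euclidean radius of this set. Put $r=2/(2-b)$. Constants may depend on $b$ and $\eta$.

**An auxiliary body.** For $y>0$ and $z\in\mathbb R^2$, let
$$\Phi(y,z)=\frac{y^2+|z|^2}{y^b}.$$
Set $\Phi(0,0)=0$, and set $\Phi=+\infty$ elsewhere. For $y>0$, the second derivative of $\Phi$ in the direction $(\xi,\zeta)$ is
$$y^{-b}\Big[(2-b)(1-b)\xi^2+2|\zeta|^2-4b\langle\zeta,\tilde z\rangle+b(1+b)|\tilde z|^2\Big],\qquad\tilde z=z\xi/y.$$
Minimizing over $\tilde z$ shows that this is at least $(1-b)y^{-b}(\xi^2+|\zeta|^2)$. Thus $\Phi$ is convex for $y>0$. Its extension is the lower semicontinuous closure, so it is convex as well. If $y>0$ and $|\xi|\le y$, the first coordinate is at most $2y$ on the segment between the points $(y\pm\xi,z\pm\zeta)$. Consequently
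$$\frac{\Phi(y+\xi,z+\zeta)+\Phi(y-\xi,z-\zeta)}2-\Phi(y,z)\ge\frac{1-b}4\cdot\frac{\xi^2+|\zeta|^2}{y^b}.\tag{6}$$

Write points of $\ell_2$ as $w=(t,(y_l,z_l)_{l\ge1})$, with $t,y_l\in\mathbb R$ and $z_l\in\mathbb R^2$. Define
$$D=\Big\{w:\ \sum_l\Phi(y_l,z_l)\le t\le1\Big\}.$$
This set is closed and convex, and it contains $0$. Its points have $0\le y_l\le1$, so $y_l^2+|z_l|^2\le\Phi(y_l,z_l)$ and $|w|\le\sqrt2$. For $w\in D$, put
$$s(w)=t-\sum_l\Phi(y_l,z_l),\qquad Y(w)=\max_ly_l,\qquad\omega(w)=s(w)^{1/2}Y(w)^{b/2}.$$
Let $h(w)$ be the supremum of the $t$-coordinate over $M_D(w)$. We claim that
$$\max(h,\omega)\le\rho_D\le h+2(1-b)^{-1/2}\omega.\tag{7}$$

Clearly $h\le\rho_D$. If $\omega>0$, choose $l$ with $y_l=Y$ and a vector $\zeta\perp z_l$ of length $\omega$. Changing $z_l$ by $\pm\zeta$ increases $\Phi$ by exactly $s$, so $\omega\le\rho_D$.

For the upper bound, let $u\in M_D(w)$ have components $(\xi_l,\zeta_l)$. They vanish when $y_l=0$, and otherwise $|\xi_l|\le y_l$. Since $w\pm u\in D$, the left sides of (6) sum to at most $s$. Hence $\sum(\xi_l^2+|\zeta_l|^2)\le4\omega^2/(1-b)$, which proves (7).

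**Concavity.** The functions $h$ and $s$ are concave. Let $w=\sum\lambda_jw_j$ be a convex combination in $D$. The $y$-coordinates are nonnegative, so $\lambda_jY(w_j)\le Y(w)$. Therefore
$$\lambda_j\omega(w_j)\le\lambda_j^{(1-b)/2}\,(\lambda_js(w_j))^{1/2}\,Y(w)^{b/2}.$$
Raise this to the power $r$ and sum over $j$. Since $r(1-b)/2+r/2=1$, Hölder's inequality gives $\sum(\lambda_j\omega(w_j))^r\le\omega(w)^r$. By (7), $\rho_D$ is $(r,C)$-concave for some $C$.

**The norm.** Let $B_2$ be the Euclidean unit ball, and put
$$B=B_2+\eta D-\eta D.$$
This set is convex and symmetric. It is closed, being a sum of weakly compact sets. It satisfies $B_2\subseteq B\subseteq(1+3\eta)B_2$, so it is the unit ball of a norm as close to Euclidean as required.

For $v\in B$, let $\Psi(v)$ be the supremum of
$$\rho_{B_2}(w_0)+\eta\rho_D(w_1)+\eta\rho_D(w_2)$$
over all representations $v=w_0+\eta w_1-\eta w_2$ with $w_0\in B_2$ and $w_1,w_2\in D$. For any representation, each of $M_{B_2}(w_0)$, $\eta M_D(w_1)$, and $\eta M_D(w_2)$ is contained in $M(v)$. So $\rho_B(v)\ge\Psi(v)/3$.

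Conversely, let $u\in M(v)$. The average of representations of $v+u$ and $v-u$ is a representation of $v$. Their half-differences lie in the three corresponding Macbeath regions, so $|u|\le\Psi(v)$. Thus $\rho$ is equivalent to $\Psi$.

The function $\rho_{B_2}$ is concave and $\rho_D$ is $(r,C)$-concave. By averaging nearly optimal representations, we see that $\Psi$ is $(r,C)$-concave too. This proves the first assertion of the lemma.

**The lower bound.** Let $e_0$ be the unit vector in the $t$-direction. The only point of $D$ with $t=0$ is the origin. So the face of $B$ on which $t$ is largest is $e_0+\eta(D\cap\{t=1\})$. For $w\in D$ with $t=1$, it follows that $M(e_0+\eta w)=\eta M_D(w)$. Also $h(w)=0$ for such $w$.

Let the $e_{ij}$ be distinct coordinate vectors in the $y$-directions, and take
$$v_{ij}=e_0+\eta\big(e_0+\tfrac12e_{ij}\big),\qquad u_{ij}=\tfrac\eta2e_{ij}.$$
Since $\Phi(0,0)=0$ and $\Phi(1,0)=1$, we have $u_{ij}\in M(v_{ij})$. Each mean $\bar v_i$ corresponds to a point of $D$ with $t=1$, $s\le1$, and $Y=1/(2m)$. By (7), condition (a) of Lemma 4 holds with $\delta=\Theta(m^{-b/2})$. The expectation in (b) is $\Omega(\sqrt{nm})$. So $m=\lfloor cn^{1/(3-b)}\rfloor$ is admissible, and the adaptive exponent is at least $1+1/(3-b)$. □
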